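# The $\mathcal R$-norm of a halfspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much weight a two-layer ReLU network needs to fit a typical halfspace on $\{\pm1\}^d$. For points with margin $\gamma$, an $\mathcal R$-norm of $O(d\log(1+\frac1{d\gamma}))$ always suffices, and for a random normal vector this is the exact order, down to exponentially small $\gamma$. A random halfspace on the whole cube therefore costs $\Theta(d^2)$. Every ridge function that fits it costs $2^{\Omega(d)}$, and every minimizer depends on $\Omega(d)$ directions. We also show that minimum-norm interpolation learns halfspaces with worst-case sample complexity $d^5$, up to logarithmic factors.

## 1 Introduction

The $\mathcal R$-norm [SESS19, OWSS20] is the penalty that weight decay places on the function computed by a wide two-layer ReLU network. Ardeshir, Hsu and Sanford [AHS23] studied the associated problems

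$$\inf_g\|g\|_{\mathcal R}\quad\text{s.t.}\quad g(x_i)=y_i\quad\forall i,\tag{VP}$$

$$\inf_g\|g\|_{\mathcal R}\quad\text{s.t.}\quad |g(x_i)-y_i|\le\epsilon\quad\forall i.\tag{$\epsilon$-VP}$$

They found that parity costs $\Theta(d^{3/2})$ when fitted by one ridge function, but only $\Theta(d)$ when fitted by an average of many. All their targets oscillate, and their constructions use periodicity. One might therefore expect that a *monotone* ridge function is best fitted by a ridge function. We test this on the simplest example: **what is the value of (VP) when the cube is labeled by a halfspace?**

**Key message.** The obvious interpolant is a ramp across the separating hyperplane, which costs $2/\gamma$ at margin $\gamma$. For a typical halfspace, the ramp is optimal up to constants only until $\gamma$ falls to $1/d$. After that, each halving of the margin doubles the cost of the ramp but adds only order $d$ to the optimum. The advantage of using many directions, a factor $\sqrt d$ for parity, is exponential for a random halfspace.

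### 1.1 Our contributions

Write $f_v(x)=\operatorname{sign}(v^\top x)$ for a unit vector $v$.

**Informal Theorem 1** (Cheap interpolants of halfspaces are high-dimensional). *Every halfspace on $\{\pm1\}^d$ has an interpolant of $\mathcal R$-norm $O(d^2\log d)$. For uniformly random $v$, the following hold with probability $1-o(1)$.*

- *On the points with $|v^\top x|\ge\gamma$, labeled by $f_v$, both (VP) and ($\frac12$-VP) have value $\Theta(d\log(1+\frac1{d\gamma}))$, for all $\gamma$ between $4^{-d}$ and a small constant. On the whole cube the value is $\Theta(d^2)$.*
- *Among functions of $k$ linear forms, the value of (VP) on the whole cube is $d^{\Theta(1)}2^{\Theta(d/k)}$. Every unrestricted solution needs $k=\Omega(d)$.*

Section 3 gives the formal statements.

**Informal Theorem 2** (Learning a halfspace takes about $d^5$ samples). *Under any well-conditioned distribution on the cube, solutions to (VP) learn any halfspace to small constant $L^1$ error from $O(d^5\log^2d)$ samples. For a random halfspace, there is such a distribution under which $\Omega(d^5/\log^6d)$ samples are necessary.*

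This is proved in Section 4. For comparison, any consistent linear separator learns from $O(d)$ samples. Section 5 treats other ridge functions.

### 1.2 Related work

**Intrinsic dimension of minimum-norm networks.** Our upper bound builds on the averaging technique of [AHS23]. Their theorem for general periodic targets gives approximate interpolants and requires a period of at least $\|v\|_\infty$. We need exact interpolation at exponentially small periods. Parkinson, Ongie and Willett [POW23] study how extra linear layers encourage low-dimensional solutions. Lyu et al. [LLWA21] show that, on symmetric linearly separable data, maximum-margin two-layer networks *without biases* are linear. Remark 1 shows that biases can improve the margin exponentially.

**Threshold circuits.** A threshold gate with arbitrary weights can be simulated by a polynomial-size depth-two majority circuit [GHR92, GK98, AM05]. The ideas of splitting a threshold into dyadic scales and reducing the weights modularly come from that literature, so the existence of some polynomial upper bound is to be expected. Our contribution is the exact order, and above all the lower bound.

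**Fourier weight of halfspaces.** A halfspace with integer weights at most $K$ is a combination of plane waves with total coefficient $O(\log(dK))$, and the comparison function needs total coefficient $\Omega(d)$; see [SY23] and the "phase weight" in [HC26]. Like [SY23], we test against a truncated Hilbert kernel. Those results charge one unit per plane wave. We show that, in a typical direction, a ReLU network pays $\Theta(d)$ per unit, however it shares neurons among frequencies. The proof uses the least common denominator condition of Rudelson and Vershynin [RV09] and a level-set argument in the spirit of Halász [Hal77].

**Memorization.** Bubeck et al. [BELM20] approximately fit $n$ well-spread points with weight $\tilde O(\sqrt{n/d})$ in our scaling. We need an exact fit. We obtain it from a variant of the cap construction [BLN21, AHS23] and a moment argument in the style of Rudin [Rud60].

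## 2 Preliminaries

### 2.1 Notation

Throughout, $d$ is sufficiently large, and $c,C$ are positive absolute constants that may change between occurrences. Functions are defined on $\Omega=\{x:\|x\|\le\sqrt d\}$, where $\|\cdot\|$ is the Euclidean norm. Let $\nu$ be uniform on $\{\pm1\}^d$. Expectations over $x$ and inner products $\langle\cdot,\cdot\rangle$ refer to $\nu$ unless stated otherwise. A function is *$k$-index* if it has the form $\phi(Ux)$ with $U\in\mathbb R^{k\times d}$, and a *ridge function* if $k=1$. Put $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$.

### 2.2 The $\mathcal R$-norm with and without a skip connection

Let $r_{w,b}(x)=\max\{0,w^\top x+b\}$. For a signed measure $\mu$ on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$ with total variation $|\mu|$, let $g_\mu=\int r_{w,b}\,d\mu$. Then

$$\|g\|_{\mathcal R}=\inf\{|\mu|:\ g=g_\mu+a^\top x+a_0\text{ on }\Omega\}.$$

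Define $\|g\|_\circ$ in the same way with $a=0$, so that $\|g\|_{\mathcal R}\le\|g\|_\circ$. Allowing larger biases changes neither quantity. If $h'$ has bounded variation and vanishes at $-\infty$, then writing $h$ as an integral of ReLUs against $dh'$ gives

$$\|h(w^\top\cdot)\|_\circ\le\|w\|\operatorname{TV}(h').\tag{1}$$

The *cost* of a function $f$ on a subset of the cube is the infimum of $\|g\|_\circ$ over its interpolants $g$. Cost is a seminorm on a finite-dimensional space, so Jensen's inequality applies to it. The next lemma converts lower bounds on $\|\cdot\|_\circ$ into lower bounds on $\|\cdot\|_{\mathcal R}$.

**Lemma 1.** *If $X=-X\subseteq\{\pm1\}^d$ and $\nu(X)\ge9/10$, then $\|g\|_\circ\le5\|g\|_{\mathcal R}+4\,\mathbb E[|g|\mathbf 1_X]$.*

*Proof.* Write $g=g_\mu+a^\top x+a_0$. Then $\|g\|_\circ\le|\mu|+\|a\|$, because a neuron with bias $\sqrt d$ is affine on $\Omega$. Taking odd parts gives $|a^\top x|\le\frac12|g(x)-g(-x)|+\int|w^\top x|\,d|\mu|$. By the Khintchine and Cauchy–Schwarz inequalities,

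$$\tfrac14\|a\|\le(3^{-1/2}-10^{-1/2})\|a\|\le\mathbb E[|a^\top x|\mathbf 1_X]\le\mathbb E[|g|\mathbf 1_X]+|\mu|.\qquad\square$$

### 2.3 Generic directions

For $\xi\in\mathbb R^d$, let $[\xi]=(\sum_i\sin^2\xi_i)^{1/2}$. This quantity is even, subadditive and at most $\|\xi\|$. It controls the characteristic function $\hat\nu(\xi)=\mathbb E e^{i\xi^\top x}=\prod_j\cos\xi_j$, even at complex arguments:

$$|\hat\nu(\xi+i\theta)|\le\exp\bigl(\|\theta\|^2-[\xi]^2/2\bigr).\tag{2}$$

Indeed, $|\cos(a+ib)|^2=1+\sinh^2b-\sin^2a\le e^{2b^2-\sin^2a}$. For $|b|\le1$ use $\sinh^2b\le2b^2$, and for $|b|>1$ use $\cosh^2b\le e^{b^2}$.

Fix
$$\rho=\sqrt d/16,\qquad T=e^{\rho^2/4}=e^{d/1024}.$$
We call a unit vector $v$ *generic* if $\|v\|_\infty\le d^{-1/4}$, if $|v^\top x|\ge4^{-d}$ on the cube, and if

$$[\alpha v]\ge\min\{|\alpha|/12,\ 4\rho\}\qquad\text{for all }|\alpha|\le e^{d/32}.\tag{3}$$

**Lemma 2.** *A uniformly random unit vector is generic with probability $1-o(1)$.*

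The proof is in Appendix A.

## 3 Minimum-norm interpolants of halfspaces are multi-directional

### 3.1 Interpolants with few directions have exponential $\mathcal R$-norm

**Theorem 3.** *Let $v$ be generic and $1\le k\le d$. The infimum of $\|g\|_{\mathcal R}$ over $k$-index functions $g$ that equal $f_v$ on the cube lies between $cd^2\,2^{cd/k}$ and $Cd^5\,2^{Cd/k}$. Moreover, every ridge function with $|g-f_v|\le1/2$ on the cube has $\|g\|_{\mathcal R}\ge2^{cd}$.*

Thus polynomial norm is possible exactly when $k=\Omega(d/\log d)$. Theorem 5 below gives an interpolant of norm $O(d^2)$, so every solution to (VP) needs $k=\Omega(d)$. The proof of Theorem 3 uses the tools of Section 3.3 and appears in Appendix B.3.

### 3.2 Every halfspace has an interpolant with $\mathcal R$-norm $O(d^2\log d)$

We first show that the cost of a plane wave is bounded independently of its frequency. We average windowed copies of its aliases, with weights chosen so that the window attenuates every vertex of the cube by exactly the same factor.

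**Lemma 4.** *For all $\omega\in\mathbb R^d$ and $\beta\in\mathbb R$, the function $\cos(\omega^\top x+\beta)$ has cost at most $Cd$ on the cube.*

*Proof.* Let $p$ be the probability density proportional to $(\sin(u/8)/u)^4$. It is even, has finite variance $\sigma^2$, and its characteristic function $\hat p$ vanishes outside $(-\frac12,\frac12)$. Poisson summation gives, for $|t|\le\frac12$,

$$2\pi\sum_{u\in\omega_j+2\pi\mathbb Z}p(u)e^{itu}=\sum_{l\in\mathbb Z}\hat p(t+l)e^{-il\omega_j}=\hat p(t).$$

We may therefore choose independent $W_j\in\omega_j+2\pi\mathbb Z$ with $\mathbb P[W_j=u]=2\pi p(u)$. Each has mean zero and variance $\sigma^2$. For every vertex $x$, the characteristic function of $W^\top x$ equals $\hat p^{\,d}$ on $[-\frac12,\frac12]$.

Let $\eta(z)=(\sin z/z)^2$ and $M=\max\{4,\sigma\sqrt d\}$. The Fourier transform of $\eta(\cdot/M)$ is supported in $[-\frac12,\frac12]$, so $q=\mathbb E_W\,\eta(W^\top x/M)$ does not depend on the vertex $x$. Also $q\ge2/3$, because $\eta(z)\ge1-z^2/3$.

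Put $h(z)=\cos(z+\beta)\eta(z/M)$, so that $\operatorname{TV}(h')\le CM$. Since $W^\top x\equiv\omega^\top x\pmod{2\pi}$ on the cube,

$$\cos(\omega^\top x+\beta)=q^{-1}\,\mathbb E_W\,h(W^\top x).$$

By (1), the cost is at most $CM\,\mathbb E\|W\|\le Cd$. $\square$

**Theorem 5.** *For every unit vector $v$, every $b\in\mathbb R$ and every $\gamma>0$, the function $\operatorname{sign}(v^\top x+b)$ has cost at most $Cd\log(1+\frac1{d\gamma})$ on the vertices with $|v^\top x+b|\ge\gamma$. On the whole cube, every halfspace has cost $O(d^2\log d)$, and $f_v$ has cost $O(d^2)$ for generic $v$.*

*Proof.* With $t=v^\top x+b$, the labels equal $\operatorname{clip}(t/\gamma)$. This has cost at most $2/\gamma$, which suffices when $\gamma\ge1/d$. Otherwise let $J=\lceil\log_2\frac1{d\gamma}\rceil$ and $\Delta(u)=\max\{0,1-|u|\}$. Then

$$\operatorname{clip}\Bigl(\frac t\gamma\Bigr)=\operatorname{clip}\Bigl(\frac t{2^J\gamma}\Bigr)+\frac12\sum_{j=0}^{J-1}\Bigl[\Delta\Bigl(\frac t{2^j\gamma}-1\Bigr)-\Delta\Bigl(\frac t{2^j\gamma}+1\Bigr)\Bigr].$$

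The first term costs at most $2d$. The tent $\Delta$ is the characteristic function of the Fejér density, so each tent above is an average of plane waves. By Lemma 4 it costs at most $Cd$. This proves the first claim.

For generic $v$, take $\gamma=4^{-d}$. An arbitrary halfspace can be written as $\operatorname{sign}(z^\top x+z_0)$, with integer coefficients of size $d^{O(d)}$ and $z^\top x+z_0\ne0$ on the cube [MTT61]. So we may take $\gamma=d^{-O(d)}$. $\square$

### 3.3 Every interpolant of a generic halfspace has $\mathcal R$-norm $\Omega(d^2)$

Let $X_\gamma=\{x\in\{\pm1\}^d:|v^\top x|\ge\gamma\}$.

**Theorem 6.** *There is an absolute constant $\gamma_0>0$ such that, for generic $v$ and $4^{-d}\le\gamma\le\gamma_0$, every $g$ with $|g-f_v|\le1/2$ on $X_\gamma$ satisfies*
$$\|g\|_{\mathcal R}\ge cd\log\Bigl(1+\frac1{d\gamma}\Bigr).$$

We test $g$ against functions of the form
$$\Psi_m(x)=\int_0^\infty m(\alpha)\sin(\alpha v^\top x)\,d\alpha.$$
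For $1\le D\le T$, call a measurable function $m$ *$D$-admissible* if
$$|m(\alpha)|\le\min\{1,(1+\alpha^2)/D^2\}\qquad\text{and}\qquad\int_T^\infty|m|\le1/T.$$
Such a test function can contain exponentially many frequencies at full amplitude. Our main lemma says that a neuron still has little correlation with it.

**Lemma 7.** *Let $v$ be generic, let $m$ be $D$-admissible, let $w$ be a unit vector, and let $b\in\mathbb R$.*

- *(a) $|\langle\Psi_m,r_{w,b}\rangle|\le C(1/D+1/d)$.*
- *(b) If $w=v$, the bound improves to $C/D$.*
- *(c) Let $\Lambda\ge\rho$. Suppose that $[\alpha v+\tau w]\ge\rho$ whenever $|\tau|\le\Lambda$, $\alpha\le T$ and $m(\alpha)\neq0$. Then the bound improves to $C(1/D+1/(\Lambda\sqrt d))$.*

The proof is in Appendix B.1. Roughly, a neuron has amplitude $\tau^{-2}$ at frequency $\tau w$, and it interacts with $\Psi_m$ only when $\tau w$ is close, modulo $\pi$, to a multiple of $v$. After an initial stretch of length at least $\rho$, such values of $\tau$ have density $O(1/\sqrt d)$. Their total amplitude is therefore $O(1/d)$.

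The next lemma, proved in Appendix B.2, supplies a test function that gains a constant correlation with $f_v$ from each dyadic scale.

**Lemma 8.** *Let $\gamma_0$ be a sufficiently small absolute constant, let $v$ be generic, and let $T^{-1/3}\le\gamma\le1/D\le\gamma_0$. Put $J=1+\lfloor\log_2\frac1{D\gamma}\rfloor$. There are a function $m$ and an even function $\Phi\ge|\Psi_m|$ on the cube such that:*

- *(i) $m/C$ is $D$-admissible;*
- *(ii) $\Phi$ vanishes outside $X_\gamma$, and $\nu(X_\gamma)\ge9/10$;*
- *(iii) $\langle\Psi_m,f_v\rangle\ge\frac34\mathbb E\Phi\ge J/4$;*
- *(iv) $\mathbb E[\Phi e^{\theta^\top x}]\le Ce^{\|\theta\|^2}\,\mathbb E\Phi$ for all $\theta\in\mathbb R^d$.*

*Proof of Theorem 6.* The function $\Psi_m$ is odd, so it is orthogonal to constants. Lemmas 7(a) and 8 therefore give

$$\mathbb E[\Phi|g-f_v|]\le\tfrac12\mathbb E\Phi\quad\Longrightarrow\quad\frac J{12}\le\langle\Psi_m,g\rangle\le C\|g\|_\circ\Bigl(\frac1D+\frac1d\Bigr).\tag{4}$$

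If $\gamma\ge T^{-1/3}$, take $D=\min\{d,1/\gamma\}$. The hypothesis of (4) holds by (ii), so
$$\|g\|_\circ\ge cJD\ge cd\log\Bigl(1+\frac1{d\gamma}\Bigr).$$
Lemma 1 gives $\|g\|_{\mathcal R}\ge(\|g\|_\circ-6)/5$. The additive constant is absorbed once $\gamma_0$ is small enough.

If $\gamma<T^{-1/3}$, then $X_\gamma\supseteq X_{T^{-1/3}}$. The first case gives $\|g\|_{\mathcal R}\ge cd^2$, which suffices because $\gamma\ge4^{-d}$. $\square$

**Remark 1** (Margin constraints). For generic $v$, the least value of $\|g\|_\circ$ subject to $f_v\,g\ge1$ on the cube is also $\Theta(d^2)$; see Appendix B.2. Two-layer networks thus have maximum margin $\Theta(d^{-2})$ on this dataset. By Theorem 3 applied to a ramp, every linear classifier has margin $2^{-\Omega(d)}$.

## 4 Generalization of minimum-norm interpolants of halfspaces

The data are now $n$ independent draws from a distribution $\mathcal D$ on the cube, labeled by a halfspace. Call $\mathcal D$ *$K$-conditioned* if the eigenvalues of $\mathbb E_{\mathcal D}[(1,x)(1,x)^\top]$ lie in $[1/K,K]$. Let (VP$_\circ$) denote (VP) with objective $\|\cdot\|_\circ$.

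### 4.1 Constant error with $n\ll d^5/\log^6d$ samples

**Theorem 9.** *For every generic $v$ there is a $C$-conditioned distribution $\mathcal D$ with the following property. If $n\le cd^5/\log^6d$, then with probability $1-o(1)$, every solution $g$ to (VP) or (VP$_\circ$) has $\|g-f_v\|_{L^1(\mathcal D)}>1/4$.*

At this sample size, memorizing is cheaper than learning. The following lemma, proved in Appendix C, bounds the cost of memorizing.

**Lemma 10.** *Let $d\le n\le d^5$, and let $x_1,\dots,x_n$ be independent random vertices with $\mathbb Ee^{\theta^\top x_i}\le e^{K\|\theta\|^2}$ for all $\theta$, where $K\ge1$ is fixed. With probability $1-o(1)$, every labeling in $[-1,1]^n$ has cost at most $C_K\sqrt{n/d}\,\log^3d$.*

*Proof of Theorem 9.* Apply Lemma 8 with $\gamma=T^{-1/3}$ and $D=T^{1/6}$, so that $J\ge cd$. Let $\mathcal D$ have density $\frac12+\frac12\Phi/\mathbb E\Phi$ with respect to $\nu$. It is symmetric, and (iv) gives $\mathbb E_{\mathcal D}e^{\theta^\top x}\le Ce^{\|\theta\|^2}$.

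It follows that $\mathbb E_{\mathcal D}e^{\theta^\top x}\le e^{K\|\theta\|^2}$ for an absolute constant $K$. This is immediate for $\|\theta\|\ge1$. For smaller $\theta$, use symmetry and $\cosh(su)\le1+s^2\cosh u$ for $|s|\le1$. Since also $\mathcal D\ge\nu/2$, the distribution is $C$-conditioned.

Suppose $\|g-f_v\|_{L^1(\mathcal D)}\le1/4$. Then the hypothesis of (4) holds and $\mathbb E_\nu|g|\le3/2$. By (4) and Lemma 1, $\|g\|_{\mathcal R}\ge c_1d^2$ for an absolute constant $c_1>0$.

If $c$ is small enough, Lemma 10 gives, with probability $1-o(1)$, an interpolant with $\|\cdot\|_\circ<c_1d^2$. (If $n<d$, first add more samples.) So no such $g$ is a solution. $\square$

### 4.2 Small error with $n\gtrsim d^5\log^2d$ samples

**Theorem 11.** *Let $f$ be a halfspace, let $\mathcal D$ be $K$-conditioned, and let $\epsilon,\delta\in(0,1)$. If $n\ge C_K\,d^5\log^2(d)\log(2/\delta)/\epsilon^2$, then with probability at least $1-\delta$, every solution to (VP) has $\|g-f\|_{L^1(\mathcal D)}\le\epsilon$. For (VP$_\circ$), the same holds for every $\mathcal D$, with an absolute constant. If $f=f_v$ with $v$ generic, the factor $\log^2d$ can be dropped.*

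*Proof.* Let $R=Cd^2\log d$, or $R=Cd^2$ in the generic case. By Theorem 5, solutions to (VP$_\circ$) have $\|g\|_\circ<R$. Solutions to (VP) can be written as
$$g=\int(r_{w,b}-r_{w,b}(0))\,d\mu+a^\top x+a_0,\qquad|\mu|<R.$$

By the matrix Chernoff bound [Tro12], the empirical second moment matrix of $(1,x)$ has its eigenvalues in $[1/(2K),2K]$, except with probability $2(d+1)e^{-cn/(Kd)}\le\delta/2$. We have $|r_{w,b}(x)-r_{w,b}(0)|\le|w^\top x|$, so taking empirical $L^2$ norms gives $\|a\|/\sqrt{2K}\le1+\sqrt{2K}R$. Hence $\|g\|_\circ<C_KR$.

In either case, $g=g_{\mu'}+a_0'$ with $|\mu'|\le R'$, where $R'$ is $R$ or $C_KR$. One interpolation constraint gives $|a_0'|\le1+2\sqrt dR'$. This class of functions is bounded by $CR'\sqrt d$, and by contraction its Rademacher complexity is at most $CR'\sqrt{d/n}$. The uniform deviation bound for Lipschitz losses [BM02] now gives $\|g-f\|_{L^1(\mathcal D)}\le CR'\sqrt{d\log(2/\delta)/n}$, except with probability $\delta/2$. $\square$

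## 5 Other ridge functions

On the ball, the $\mathcal R$-norm of $\phi(v^\top x)$ is the total variation of $\phi'$ [AHS23, Section 2.3]. On the cube, the variation of $\phi$ itself is enough.

**Theorem 12.** *For every $v$ and every $\phi$ of bounded variation, $\phi(v^\top x)$ has cost at most $C\operatorname{TV}(\phi)\,d^2\log d$ on the cube.*

*Proof.* Let $t_0<t_1<\cdots$ be the values of $v^\top x$. Apply Theorem 5 to each term of
$$\phi(t_0)+\sum_{j\ge1}(\phi(t_j)-\phi(t_{j-1}))\mathbf 1\{v^\top x\ge t_j\}.\qquad\square$$

In a generic direction, all frequencies in an exponentially long range cost the same, and their costs add.

**Theorem 13.** *Let $v$ be generic and $\phi(t)=\sum_{j=1}^Na_j\sin(j\alpha_0t)$, where $\alpha_0\ge d$ and $N\alpha_0\le T/2$. For the cube labeled by $\phi(v^\top x)$, the value of (VP) is $\Theta(d\sum_j|a_j|)$.*

*Proof.* Lemma 4 gives the upper bound. For the lower bound, the function $m=\sum_j\operatorname{sign}(a_j)\mathbf 1_{[j\alpha_0,j\alpha_0+1]}$ is $d$-admissible, and

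$$\langle\Psi_m,\sin(j\alpha_0v^\top\cdot)\rangle=\frac12\int m(\alpha)\bigl[\hat\nu((\alpha-j\alpha_0)v)-\hat\nu((\alpha+j\alpha_0)v)\bigr]\,d\alpha.$$

On the $j$th interval, the first characteristic function is at least $1/2$, because $\hat\nu(tv)\ge1-t^2/2$. By (2) and (3), all other contributions total at most $Te^{-8\rho^2}=o(1)$. So every interpolant has $\langle\Psi_m,g\rangle\ge\frac15\sum_j|a_j|$. Apply Lemma 7(a), and then Lemma 1 with $\mathbb E|g|\le\sum_j|a_j|$. $\square$

## 6 Conclusion and open problems

The preference of the $\mathcal R$-norm for multi-directional interpolants does not require an oscillating target. It appears, with an exponential gap, for a random halfspace.

Three questions remain open. First, the cost of the worst halfspace lies between $cd^2$ and $Cd^2\log d$. Second, the sample complexity bounds differ by logarithmic factors. Third, Theorem 9 concerns regression error under a distribution that emphasizes the boundary; it does not address classification error or the uniform distribution.

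## A Properties of generic directions

*Proof of Lemma 2.* Write $v=G/\|G\|$ with $G$ standard Gaussian. With probability $1-o(1)$, we have $1\le\|G\|\le2\sqrt d$ and $\|v\|_\infty\le d^{-1/4}$, and at least $d/4$ coordinates satisfy $\frac12\le|G_i|\le1$. For each vertex, $v^\top x$ has density at most $C$, so the margin condition fails with probability $O(2^{-d})$.

For (3), write $\alpha v=\beta G$ and assume $\beta\ge0$. If $\beta\le1$, those $d/4$ coordinates each have $|\sin(\beta G_i)|\ge\beta/3$. Hence $[\beta G]\ge\beta\sqrt d/6\ge\alpha/12$.

For fixed $\beta\ge1$, we have $\mathbb E\sin^2(\beta G_i)=(1-e^{-2\beta^2})/2\ge0.43$. Hoeffding's inequality gives $\mathbb P([\beta G]\le\sqrt d/2)\le e^{-d/16}$. Take a union bound over $\frac18\mathbb Z\cap[1,e^{d/32}]$. Since $\beta\mapsto[\beta G]$ is $2\sqrt d$-Lipschitz, we get $[\beta G]\ge\sqrt d/4=4\rho$ on all of $[1,e^{d/32}]$. $\square$

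**Lemma 14.** *Fix $h\in C_c^\infty(\mathbb R)$ and put $h_s(x)=s^{-1}h(v^\top x/s)$. Uniformly over generic $v$, $s\in[T^{-1/3},1]$ and $\theta\in\mathbb R^d$,*

$$|\mathbb E[h_se^{\theta^\top x}]|\le C_he^{\|\theta\|^2},\qquad\mathbb Eh_s=\frac1{\sqrt{2\pi}}\int h+O_h(s)+o(1).$$

*In particular, $\nu(|v^\top x|\le s)\le Cs$ for such $s$.*

*Proof.* Write $h(t)=\int H(\alpha)e^{i\alpha t}d\alpha$ with $H$ a Schwartz function. Then
$$\mathbb E[h_se^{\theta^\top x}]=\int H(s\alpha)\,\hat\nu(\alpha v-i\theta)\,d\alpha.$$
The range $|\alpha|>T$ contributes at most $C_he^{\|\theta\|^2}s^{-3}T^{-2}\le C_he^{\|\theta\|^2}/T$. For $|\alpha|\le T$, (2) and (3) bound $|\hat\nu(\alpha v-i\theta)|$ by $e^{\|\theta\|^2}(e^{-\alpha^2/288}+T^{-32})$. This proves the first claim.

Since $\|v\|_\infty\le d^{-1/4}$, we have $\hat\nu(\alpha v)\to e^{-\alpha^2/2}$ locally uniformly. The same bounds then give $\mathbb Eh_s=\int H(s\alpha)e^{-\alpha^2/2}d\alpha+o(1)$, and the second claim follows from $H(0)=\frac1{2\pi}\int h$. For the last claim, take $h\ge\mathbf 1_{[-1,1]}$. $\square$

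## B Proofs for Section 3

### B.1 Proof of Lemma 7

Let $S(z)=\langle\Psi_m,\sin(zw^\top\cdot)\rangle$, an entire function with $S(0)=0$. We use the identity $\max\{0,t\}=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\tau t}{\tau^2}d\tau$. Since $\Psi_m$ is odd, it gives

$$\langle\Psi_m,r_{w,b}\rangle=\frac{S'(0)}2+\frac1\pi\int_0^\infty\frac{S(\tau)\sin(\tau b)}{\tau^2}\,d\tau.\tag{5}$$

Define
$$Q(\alpha,\tau)=[\alpha v+\tau w]+|\alpha|/T,\qquad N(\tau)=\min_{\alpha\in\mathbb R}Q(\alpha,\tau),$$
and let $\alpha_\tau$ attain the minimum. Both $Q$ and $N$ are even and subadditive. Also $N(\tau)\le|\tau|$, so $N$ is continuous. By (3) and the inequality $e^{d/32}\ge4\rho T$,

$$Q(\alpha,0)\ge\min\{|\alpha|/12,\ 4\rho\}\qquad\text{for all }\alpha\in\mathbb R.\tag{6}$$

Let $L\in[\rho,\infty]$ be the first positive $\tau$ with $N(\tau)=\rho$.

**Step 1: $|\alpha_\tau|\le72|\tau|$ for $|\tau|\le L$.** Suppose $\tau,\tau'\in[-L,L]$ and $|\tau-\tau'|\le\rho$. Then
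$$Q(\alpha_\tau-\alpha_{\tau'},0)\le N(\tau)+N(\tau')+|\tau-\tau'|\le3\rho.$$
By (6), $|\alpha_\tau-\alpha_{\tau'}|\le12(N(\tau)+N(\tau')+|\tau-\tau'|)$. At $\tau'=0$ the minimizer is $0$, so $|\alpha_\tau|\le24|\tau|$ for $|\tau|\le\rho$. For larger $|\tau|$, chaining steps of length at most $\rho$ gives $|\alpha_\tau|\le36\rho\lceil|\tau|/\rho\rceil\le72|\tau|$.

**Step 2: small values of $N$ are rare.** Suppose $L\le M<\infty$. For $r>0$, let $A_r=\{\tau\in[0,M]:N(\tau)\le r\}$. For each integer $0\le j\le\rho/(3r)$, continuity gives $s_j\in[0,L]$ with $N(s_j)=3rj$.

By subadditivity, $|N-3rj|\le r$ on $A_r+s_j$. These translates are therefore disjoint subsets of $[0,2M]$, and there are at least $\rho/(3r)$ of them. So $A_r$ has measure at most $6Mr/\rho$. Integrating against $\frac r4e^{-r^2/8}dr$ gives

$$\int_0^Me^{-N(\tau)^2/8}\,d\tau\le CM/\rho.\tag{7}$$

**Step 3: a pointwise bound on $S$.** Let $z=\tau+iy$ with $|y|\le2$. The product formula for sines gives
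$$|S(z)|\le\int_{\mathbb R}|m(|\alpha|)|\,|\hat\nu(\alpha v+zw)|\,d\alpha.$$
By (2), the range $|\alpha|>T$ contributes at most $C/T$. For $|\alpha|\le T$, we have $Q(\alpha,\tau)^2\le2[\alpha v+\tau w]^2+2$, so $|\hat\nu(\alpha v+zw)|\le Ce^{-Q(\alpha,\tau)^2/4}$.

Now $Q(\alpha,\tau)\ge N(\tau)$ and $2Q(\alpha,\tau)\ge Q(\alpha-\alpha_\tau,0)$. Apply each inequality to half of the exponent, and use (6) and $e^{-\rho^2/2}=T^{-2}$. For $|\alpha|\le T$ this gives
$$|\hat\nu(\alpha v+zw)|\le Ce^{-N(\tau)^2/8}\bigl(e^{-c(\alpha-\alpha_\tau)^2}+T^{-2}\bigr).$$
Integrating in $\alpha$ and using admissibility, we obtain

$$|S(z)|\le Ce^{-N(\tau)^2/8}\min\Bigl\{1,\frac{1+\alpha_\tau^2}{D^2}\Bigr\}+\frac CT.\tag{8}$$

**Step 4: summation.** By Step 1 and (8), $|S|\le C/D$ on the disc $|z|\le2$. Cauchy's estimates give $|S'(0)|\le C/D$ and $|S(\tau)-\tau S'(0)|\le C\tau^2/D$ on $[0,1]$. The integral $\int_0^1\sin(\tau b)\,d\tau/\tau$ is bounded uniformly in $b$. So the first term of (5) and the range $[0,1]$ together contribute $O(1/D)$.

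Again by Step 1 and (8), the range $[1,L]$ contributes at most
$$C\int_1^\infty\min\{\tau^{-2},D^{-2}\}\,d\tau+C/T\le C/D.$$
If $L=\infty$, all three claims follow. Otherwise, for any $M\ge L$, applying (7) and (8) on dyadic intervals gives

$$\int_M^\infty\frac{|S(\tau)|}{\tau^2}\,d\tau\le C\sum_{j\ge0}\frac{2^{j+1}M}{\rho\,(2^jM)^2}+\frac CT\le\frac C{\rho M}+\frac CT.$$

For (a), take $M=L\ge\rho$. For (b), we have $N(\tau)\le Q(-\tau,\tau)=|\tau|/T$, so we may take $M=L\ge\rho T$. For (c), the hypothesis and (2) give $|S(\tau)|\le C/T$ on $[0,\Lambda]$, and we take $M=\max\{L,\Lambda\}$. $\square$

### B.2 Proofs of Lemma 8 and Remark 1

Fix a smooth odd function $\kappa$ that is supported on $1\le|t|\le2$, is nonnegative for $t>0$, and has $\int|\kappa|=1$. Put
$$\psi(t)=\tfrac9{10}\kappa(t)-\tfrac1{90}\kappa(t/9).$$
The two terms have disjoint supports. Hence $|\psi|$ and $\psi\cdot\operatorname{sign}$ are smooth, and
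$$\int|\psi|=1,\qquad\int\psi\cdot\operatorname{sign}=\tfrac45,\qquad\int t\psi(t)\,dt=0.$$
Write $\psi(t)=\int_0^\infty\tilde\psi(\alpha)\sin(\alpha t)\,d\alpha$. Smoothness and the vanishing first moment give $|\tilde\psi(\alpha)|\le C\min\{\alpha^2,\alpha^{-3}\}$.

Let $s$ range over $\gamma,2\gamma,\dots,2^{J-1}\gamma$, all of which are at most $1/D$. In the notation of Lemma 14, define
$$m(\alpha)=\sum_s\tilde\psi(s\alpha),\qquad\Phi=\sum_s|\psi_s|,$$
so that $\Psi_m=\sum_s\psi_s$. Summing geometric series gives $|m(\alpha)|\le C\min\{1,\alpha^2/D^2,(\gamma\alpha)^{-3}\}$. Since $\gamma\ge T^{-1/3}$, this proves (i).

Part (ii) follows from the support of $\psi$ and the last claim of Lemma 14. For small $\gamma_0$, that lemma also gives $\mathbb E|\psi_s|\ge\frac13$ and $\langle\psi_s,f_v\rangle\ge\frac34\mathbb E|\psi_s|$, which prove (iii). Its first claim, applied to $|\psi|$, proves (iv). $\square$

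For Remark 1, use $\kappa$ in place of $\psi$, with $\gamma=T^{-1/3}$ and $D=T^{1/6}$. Now $|m(\alpha)|\le C\min\{1,\alpha/D,(\gamma\alpha)^{-3}\}$, so $m/C$ is $\sqrt D$-admissible. Also $\Psi_m=f_v\Phi$. If $f_v\,g\ge1$ on the cube, then Lemma 7(a) gives
$$cd\le\mathbb E\Phi\le\langle\Psi_m,g\rangle\le C\|g\|_\circ/d.$$
Theorem 5 supplies the matching upper bound. $\square$

### B.3 Proof of Theorem 3

**Lower bound.** Let $g=\phi(U\cdot)$ interpolate $f_v$. Let $P$ be the orthogonal projection onto the row space $V$ of $U$. Since $g(x)=g(Px)$, we may replace each weight $w$ in a representation of $g$ by $Pw$ and renormalize. Hence, for any odd $\Psi$,

$$|\langle\Psi,g\rangle|\le\|g\|_\circ\sup\{|\langle\Psi,r_{w,b}\rangle|:w\in V,\ \|w\|=1,\ b\in\mathbb R\}.\tag{9}$$

Take $m$ from Lemma 8 with $\gamma=T^{-1/3}$ and $D=T^{1/6}$, so that $\langle\Psi_m,f_v\rangle\ge cd$. It suffices to show $\|g\|_{\mathcal R}\ge cd^2D^{1/(4k)}$. Put $\Lambda=\rho D^{1/(4k)}/5$. If $\Lambda<\rho$, Theorem 6 already gives this. Otherwise, let
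$$E=\{\alpha\in(0,T]:\ [\alpha v+u]<\rho\text{ for some }u\in V\text{ with }\|u\|\le\Lambda\}.$$

The ball of radius $\Lambda$ in $V$ is covered by at most $(5\Lambda/\rho)^k=D^{1/4}$ balls of radius $\rho/2$. If $\alpha,\alpha'\in E$ have witnesses $u,u'$ in the same ball, then $[(\alpha-\alpha')v]\le3\rho$. By (3), $|\alpha-\alpha'|\le36\rho$. So $E$ has measure at most $36\rho D^{1/4}\le\sqrt D$.

Split $\Psi_m=\Psi_1+\Psi_2$ according to $m=m\mathbf 1_E+m\mathbf 1_{E^c}$. Then $|\Psi_1|\le C\sqrt D$. Let $s=D^{-1/2}$ and compare $f_v$ with the ramp $\operatorname{clip}(v^\top x/s)$. Lemmas 14 and 7(b) give
$$|\langle\Psi_1,f_v\rangle|\le C\sqrt D\,\nu(|v^\top x|\le s)+\frac C{sD}\le C.$$
Thus $\langle\Psi_2,g\rangle=\langle\Psi_2,f_v\rangle\ge cd$. On the other hand, (9) and Lemma 7(c) give
$$\langle\Psi_2,g\rangle\le C\|g\|_\circ\Bigl(\frac1D+\frac1{\Lambda\sqrt d}\Bigr)\le\frac{C\|g\|_\circ}{d\,D^{1/(4k)}}.$$
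Lemma 1 finishes the lower bound.

**Approximate ridge interpolants.** Suppose $g=\phi(w^\top\cdot)$ is within $1/2$ of $f_v$ on the cube, with $\|w\|=1$. Let $R=\|g\|_\circ$. Since $g$ is $R$-Lipschitz, vertices with opposite labels have projections onto $w$ at least $1/R$ apart.

The piecewise linear interpolant of the labels along $w$ therefore has at most $2\sqrt dR$ nonconstant pieces, each with slope at most $2R$ in absolute value. Its norm is at most $8\sqrt dR^2$. The case $k=1$ gives $R\ge2^{cd}$, and Lemma 1 transfers this to $\|g\|_{\mathcal R}$.

**Upper bound.** Round $d4^dv$ to a nearest integer vector $z$. On the cube, $f_v(x)=\operatorname{sign}(z^\top x)$ and $|z^\top x|<5^d/2$. Let $B=\lceil5^{d/k}\rceil$ and $M=B^k\le10^d$. The discrete Fourier expansion of the square wave on $\mathbb Z/M\mathbb Z$ gives
$$f_v(x)=\sum_{j=0}^{M-1}a_j\cos(2\pi jz^\top x/M+\beta_j),\qquad\sum_j|a_j|\le C\log M\le Cd.$$

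For $0\le l<k$, choose $u_l\in[-\pi,\pi]^d$ congruent to $2\pi B^lz/M$ modulo $2\pi$. If $j$ has base-$B$ digits $j_l$, replace its frequency by $\omega_j=\sum_lj_lu_l$. This changes no value on the cube and produces a $k$-index function. Each cosine has $\mathcal R$-norm at most $2\sqrt d\,\|\omega_j\|^2\le Cd^{3/2}k^2B^2$. The total is at most $Cd^52^{Cd/k}$. $\square$

## C Proof of Lemma 10

Constants in this appendix may depend on $K$. Put $\delta=1/(32\sqrt{\log d})$, $\ell=\lfloor c_0d/\log^2d\rfloor$ with $c_0$ small, and $B=\sqrt{96\log d}$.

**Step 1: restricted isometry.** We claim that, with probability $1-o(1)$,

$$\Bigl|\,\bigl\|\textstyle\sum_iu_ix_i\bigr\|^2-d\|u\|^2\Bigr|\le\delta d\|u\|^2\qquad\text{for all $2\ell$-sparse }u\in\mathbb R^n.\tag{10}$$

Fix a unit vector $u$, and let $Z=\|\sum_iu_ix_i\|^2-d$ and $Y_I=\sum_{i\in I}u_ix_i$. Then $Z=4\,\mathbb E_I[Y_I^\top Y_{I^c}]$ for a uniformly random subset $I$. For fixed $I$, an independent standard Gaussian $G$, and $|t|\le1/(3K)$,
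$$\mathbb Ee^{tY_I^\top Y_{I^c}}\le\mathbb Ee^{Kt^2\|Y_I\|^2}=\mathbb Ee^{\sqrt{2K}\,tG^\top Y_I}\le\mathbb Ee^{2K^2t^2\|G\|^2}\le e^{4K^2t^2d}.$$
The inequalities of Jensen and Markov give $\mathbb P(|Z|>\delta d/2)\le2e^{-c\delta^2d}$. Now take a union bound over $\frac14$-nets for all supports. These have at most $(9n)^{2\ell}$ points in total, so (10) follows when $c_0$ is small. Assume (10) from now on.

**Step 2: every $\ell$-sparse labeling $y\in[-1,1]^n$ costs at most $8$.** Let $A$ have rows $x_i^\top$ for $i$ in the support of $y$. By (10), $\|(AA^\top)^{-1}\|\le2/d$, and $\|Ax_j\|\le\delta d$ for $j$ outside the support.

Take independent uniform signs $\varepsilon_i$, and set $t_i=\varepsilon_i(3+y_i)$ and $w=A^\top(AA^\top)^{-1}t$. Then $\|w\|^2\le32\ell/d\le1$, and $|w^\top x_i|=3+y_i$ on the support. Off the support, $w^\top x_j$ is a Rademacher sum with variance at most $64\delta^2$. So
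$$\mathbb P(|w^\top x_j|>1)\le2e^{-1/(128\delta^2)}=2d^{-8}.$$
Hence some choice of signs gives $|w^\top x_j|\le1$ for all such $j$.

Let $h$ be the even piecewise linear function with values $0,0,-1,1$ at $0,1,2,4$, and constant beyond $4$. Then $h(w^\top x)$ interpolates $y$, and $\operatorname{TV}(h')=8$.

**Step 3: if $\|\omega\|\le B$, then $\cos(\omega^\top x+\beta)$ costs $O(\log^2d)$ on the sample.** By (10), fewer than $\ell$ sample points have $|\omega^\top x_i|>M$, where $M=B\sqrt{2d/\ell}$. Fix a smooth compactly supported $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$. By (1), the function $\cos(\omega^\top x+\beta)\zeta(\omega^\top x/M)$ costs at most $CBM=O(\log^2d)$. The residual is $\ell$-sparse and bounded by $1$, so Step 2 applies to it.

**Step 4: these plane waves generate all labelings.** Fix $\lambda\in\mathbb R^n$ with $\|\lambda\|_1=1$, and let $F(\omega)=\sum_j\lambda_je^{i\omega^\top x_j}$. Expanding over multi-indices $p$ of total degree $\ell$ gives
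$$F(\omega)^\ell=\sum_p\binom\ell p\lambda^p\exp\Bigl(i\omega^\top\sum_jp_jx_j\Bigr).$$
Take $\omega\sim\mathcal N(0,\frac{B^2}{4d}I)$. The Gram matrix of these exponentials has unit diagonal. By (10), its $(p,p')$ entry lies in $[0,d^{-6\|p-p'\|^2}]$. Each off-diagonal row sum is therefore at most $(\sum_{j\in\mathbb Z}d^{-6j^2})^n-1\le\frac12$, so the least eigenvalue is at least $\frac12$.

There are at most $(2en/\ell)^\ell$ coefficients, and their absolute values sum to $1$. By Cauchy–Schwarz,
$$\mathbb E|F(\omega)|^{2\ell}\ge\frac12\Bigl(\frac\ell{2en}\Bigr)^\ell=e^{-O(d/\log d)}.$$
Since $|F|\le1$ and $\mathbb P(\|\omega\|>B)\le e^{-d/2}$, some $\omega$ with $\|\omega\|\le B$ has $|F(\omega)|\ge c\sqrt{\ell/n}$. For a suitable phase $\beta$,
$$\sum_j\lambda_j\cos(\omega^\top x_j+\beta)\ge c\sqrt{\ell/n}.$$

This holds for every $\lambda$. By the separation theorem, the convex hull of the label vectors in Step 3 contains $c\sqrt{\ell/n}\,[-1,1]^n$. Every labeling in $[-1,1]^n$ therefore costs at most $C\sqrt{n/\ell}\,\log^2d\le C\sqrt{n/d}\,\log^3d$. $\square$
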